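# Small spheres and the limits of sharp adaptation in the Spektor–Lord–Willis problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider unfolding the distribution of sphere radii from linear sections. The unknown function lies in a Sobolev ball of smoothness $\sigma>1/2$. The loss is the unweighted squared $L^2$ distance on $[\varepsilon_n,1]$, where $\varepsilon_n$ is zero or decreases at least polynomially. We find the exact asymptotic minimax risk, and the exact risk at which one can adapt to all smoothness up to a given bound $r_0$. Adaptation is free when $\varepsilon_n$ is large compared with the optimal bandwidth. For $\varepsilon_n=0$ it does not change the rate, but Pinsker's constant is attainable only while $r_0$ stays below a finite threshold depending on $\sigma$. Beyond the threshold it is replaced by a constant of optimal recovery on the half-line. For example, an estimator that is rate optimal at $\sigma=2$ has asymptotically more than seven times the minimax risk at $\sigma=1$.

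*AMS subject classifications:* 62G05, 62C20, 45Q05

*Keywords:* Spektor–Lord–Willis problem; Inverse problem; Pinsker constant; Adaptive estimator; Optimal recovery

## 1. Introduction

A line is drawn through a medium containing Poisson distributed spheres with independent radii in $[0,1]$, and the half-lengths of the chords are recorded. Write $f$ for the density of the radii multiplied by the mean number of spheres per unit volume. The data form a Poisson process $N$ on $[0,1]$ with intensity $ng$, where $n$ measures the length of the line and (see [2])

$$g(u)=2uF(u),\qquad F(u)=\int_u^1f(x)\,dx. \tag{1}$$

Recovering $f$ from $N$ is the Spektor–Lord–Willis (SLW) problem.

Ćmiel [1] obtained the minimax rate $n^{-2\sigma/(2\sigma+3)}$ over Besov balls for radii above a fixed detection level $\varepsilon$. He also constructed an estimator that adapts, up to a logarithm, to any smoothness below a bound $r_0$. The numbers $\varepsilon$ and $r_0$ appear there as technical devices, and neither affects the rate. We ask whether they have a statistical price. *Must an estimator that is prepared for smoothness $r_0$ do worse on rougher functions, and does this depend on how small the spheres of interest are?*

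In standard direct and mildly ill-posed problems with $L^2$ loss on Sobolev balls, nothing is lost: even Pinsker's constant [9] is attained adaptively [10,11]. The SLW problem behaves differently. At bandwidth $h$, the variance at the point $x$ is of order $1/(nh^3x)$, and its integral produces a factor $\log n$. A second factor $\log n$, familiar from adaptation at a point, arises from the few coefficients next to the origin. The two effects are of exactly the same order. We show that, over Sobolev balls with $\sigma>1/2$, the adaptive constant is the *maximum* of the two corresponding constants. They do not add, because the functions that are hardest for the first effect are easily recognized as rough.

Earlier work on the SLW problem concerns rates, for various classes and losses. Spectral estimators were studied in [3,4], under a weight $x$ that cancels the singularity at zero. The detection level was dispensed with in [5], and adaptive kernel estimators were given in [6]. The closest general result is due to Pensky [7] (see also [8]), who treats inverse problems with a singular point in Gaussian noise. At the degree of inhomogeneity corresponding to (1), her upper bound has the order $(\log n/n)^{2\sigma/(2\sigma+3)}$, while her lower bound lacks the logarithm. We show that the logarithm is necessary in the SLW problem, and we find both the minimax and the adaptive constant.

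Several ideas are borrowed. The lower bound for adaptation follows Lepski [12] and Brown and Low [13], and our preliminary resolution level is chosen in Lepski's manner. Optimal recovery is known to govern sharp adaptation for linear functionals [14]. A logarithmic price for adaptation under $L^2$ loss occurs in certain severely ill-posed problems [15]. Priors built from local Fourier bases are used as in [16].

Let $\varphi^\wedge$ denote the Fourier transform, and put $|\varphi|_\sigma^2=(2\pi)^{-1}\int|\xi|^{2\sigma}|\varphi^\wedge(\xi)|^2d\xi$. For $\sigma>1/2$ and $M,c>0$ define

$$\mathcal F=\mathcal F_\sigma(M,c)=\Big\{\varphi|_{[0,1]}:\ \varphi\in H^\sigma(\mathbb R),\ |\varphi|_\sigma\le M,\ \varphi\ge0\text{ on }[0,1],\ \int_0^1\varphi\le c\Big\}.$$

This is the case $p=q=2$ of the Besov scale in [1], with a bound $c$ on the number of spheres per unit volume. No decay at zero is assumed. The constant function $c$ belongs to every such class, because a cut-off at distance $R$ gives it an extension with seminorm $O(R^{1/2-\sigma})$.

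All chords are observed, and the detection level enters only through the norm $\|\cdot\|_\varepsilon$ of $L^2[\varepsilon_n,1]$. We assume that

$$0\le\varepsilon_n<1/2,\qquad \log(1/\varepsilon_n)/\log n\to\gamma\in(0,\infty]. \tag{2}$$

The main case is $\varepsilon_n=0$, for which $\gamma=\infty$. Put

$$\alpha=\frac{2\sigma}{2\sigma+3},\quad \gamma_\sigma=\min\Big\{\gamma,\frac1{2\sigma+3}\Big\},\quad h_n=\Big(\frac{\log n}n\Big)^{\frac1{2\sigma+3}},\quad \psi_n=h_n^{2\sigma}=\frac{\log n}{nh_n^3}.$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue $L^2$ norm and inner product, and $\|\cdot\|_J$ for the norm on a set $J$. The symbols $\|\cdot\|_\nu$ and $[\cdot,\cdot]$ refer to $d\nu=2u\,du$. Constants $C$ and terms $o(\cdot)$ are uniform over $\mathcal F$, and $n$ is assumed large. Finally, $a=a_n$ is an integer sequence with $a\to\infty$ and $a=o(\log\log n)$, so that $2^{Ca}=o(\log n)$ for every $C$.

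## 2. Piecewise polynomial decomposition

Vaguelettes whose support contains the origin are unbounded, so we decompose $F$ in $L^2(\nu)$ instead. Fix an integer $m\ge\sigma$. Let $S_j$ consist of the functions that are polynomials of degree at most $m$ on each cell $I_{jk}=[(k-1)2^{-j},k2^{-j})$, $1\le k\le2^j$. Let $\Pi_j$ be the orthogonal projection onto $S_j$ in $L^2(\nu)$, let $D$ be minus the cellwise derivative, and put $f_j=D\Pi_jF$.

For $G\in S_j$, equivalence of norms on polynomials gives $\|G1_{I_{jk}}\|_\nu^2\asymp k2^{-j}\|G\|_{I_{jk}}^2$. Hence

$$\|DG\|^2_{I_{jk}}\le C2^{3j}k^{-1}\|G1_{I_{jk}}\|_\nu^2,\qquad \|G\|_\infty\le C2^j\|G\|_\nu. \tag{3}$$

Since $u\le k2^{-j}$ on $I_{jk}$, the $\Pi_j$ are also uniformly bounded in the norm $\|\cdot\|$.

**Lemma 1.** *Let $\Theta'=\varphi+p$, where $\varphi\in H^\sigma(\mathbb R)$ and $p$ is a polynomial of degree less than $m$. For every interval $J$ of length at least $s$,*

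$$\|\Theta'\|_J\le C\big(s^\sigma|\varphi|_\sigma+s^{-1}\|\Theta\|_J\big),\qquad \|\Theta\|_{H^1(0,1)}\le C\big(|\varphi|_\sigma+\|\Theta1_{[0,1]}\|_\nu\big). \tag{4}$$

*For $f\in\mathcal F$ we have $\|f\|\le C$ and*

$$\|F-\Pi_jF\|\le C2^{-j(\sigma+1)},\qquad\|f-f_j\|\le C2^{-j\sigma}. \tag{5}$$

**Proof.** Divide $J$ into cells with lengths in $[s,2s]$, and split $\varphi$ at frequency $1/s$. The high part has norm at most $s^\sigma|\varphi|_\sigma$. The $m$th derivative of the low part has norm at most $s^{\sigma-m}|\varphi|_\sigma$. Taylor's formula and integration on each cell give a cellwise polynomial $Q$ of degree at most $m$ with

$$\|\Theta'-Q'\|_J+s^{-1}\|\Theta-Q\|_J\le Cs^\sigma|\varphi|_\sigma .$$

Equivalence of norms for $Q$ yields (4), and the second bound in (4) with $\Theta=F$ gives $\|f\|\le C$. For (5), take $\Theta=F$ and the cells $I_{jk}$. Then use $\Pi_jF-Q=\Pi_j(F-Q)$ and $\|DG\|\le C2^j\|G\|$ for $G\in S_j$. □

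Given a Poisson process $N'$ with intensity $n'g$, define $\hat F_j\in S_j$ by

$$[\hat F_j,e]=\frac1{n'}\int e\,dN',\qquad e\in S_j .$$

Put $\hat f_j=D\hat F_j$ and $Z_j=\hat F_j-\Pi_jF$. The variable $[Z_j,e]$ is centred, with variance at most $F(0)\|e\|_\nu^2/n'$. By (3), for $v\in L^2$,

$$\mathbf E\|\hat f_j-f_j\|_{I_{jk}}^2\le\frac{C2^{3j}}{n'k},\qquad \mathbf E\langle v,\hat f_j-f_j\rangle^2\le\frac{C2^{3j}}{n'}\|v\|^2. \tag{6}$$

**Lemma 2.** *Let $2^j\le n^{3/10}$, and let $\Pi_V$ be the $\nu$-orthogonal projection onto a subspace $V\subset S_j$ of dimension $d$. For $0<x\le n^{-1/3}$ and $0<\delta\le1/2$,*

$$\mathbf P(\|\Pi_VZ_j\|_\nu>x)\le\Big(\frac3\delta\Big)^d\exp\Big(-\frac{n'(1-\delta)^2x^2}{2F(0)+Cn^{-1/30}}\Big). \tag{7}$$

*In particular, if $n'\ge n/3$, then with probability at least $1-n^{-2}$,*

$$\|\Pi_VZ_j\|_\nu^2\le C(d+\log n)/n. \tag{8}$$

**Proof.** Bernstein's inequality [17, Lemma A.2] states that a centred Poisson integral with variance at most $v$ and integrand bounded by $H$ exceeds $y$ with probability at most $\exp(-y^2/(2v+2Hy/3))$. Apply it, using (3), to each element of a $\delta$-net of the unit sphere of $V$ with at most $(3/\delta)^d$ points. This gives (7). For (8) take $\delta=1/2$ and note that $d\le Cn^{3/10}$. □

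## 3. The minimax risk

Put

$$\kappa=\frac{\sigma}{2\pi(\sigma+3)(2\sigma+3)},\qquad P_\sigma=\frac{2\sigma+3}3\,\kappa^\alpha,\qquad \mathsf R=P_\sigma M^{2-2\alpha}(c\gamma_\sigma)^\alpha .$$

**Theorem 1.** *Let $\sigma>1/2$ and $M,c>0$, and assume (2). Then*

$$\lim_{n\to\infty}\psi_n^{-1}\inf_{\hat f}\sup_{f\in\mathcal F_\sigma(M,c)}\mathbf E_f\|\hat f-f\|_\varepsilon^2=\mathsf R .$$

The two inequalities are proved in Sections 3.1 and 3.2.

### 3.1. The lower bound

**Proposition 1.** *Under the assumptions of Theorem 1, every sequence of estimators satisfies $\liminf\psi_n^{-1}\sup_{\mathcal F}\mathbf E_f\|\hat f-f\|_\varepsilon^2\ge\mathsf R$.*

**Proof.** Fix a small $\eta>0$ and $w\in C_c^\infty(0,1+\eta)$ with $\sum_{k\in\mathbb Z}w^2(x-k)=1$. For $i>0$ let

$$e_i(x)=\frac{\sqrt2\,w(x)\cos(2\pi ix)}{2\pi i},\qquad e_{-i}(x)=\frac{\sqrt2\,w(x)\sin(2\pi ix)}{2\pi i}.$$

The functions $2\pi|i|e_i$ are orthonormal. In $e_i'$, the term containing $w'$ is smaller than the other by a factor of order $1/|i|$. Hence there is $i_0=i_0(\eta)$ such that, for indices $|i|\ge i_0$,

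$$\Big\|\sum\theta_ie_i'\Big\|^2\ge(1-\eta)\sum\theta_i^2,\qquad |e_i'|_\sigma^2\le(1+\eta)(2\pi|i|)^{2\sigma}. \tag{9}$$

Let $s^{2\sigma+3}=(1+3\eta)c\gamma_\sigma\kappa/M^2$ and $h=sh_n$. Let $b=Lh$, with $L$ large and fixed. We use the indices

$$i_0\le|i|<L/(2\pi),\qquad \max\{1/\eta,\varepsilon_n/b\}\le k\le\eta/b ,$$

for which $\sum_k1/k=(\gamma_\sigma+o(1))\log n$. Define

$$\Theta_{ki}(u)=b^{1/2}e_i\big(u/b-(1+\eta)k\big),\qquad \xi_i=\frac{2\pi|i|}L,\qquad v_{ki}=\frac{c\,\xi_i^2}{2nLh^3k}.$$

The supports lie in $[\varepsilon_n,2\eta]$ and are disjoint for different $k$.

Consider $f_\theta=c-\sum\theta_{ki}\Theta_{ki}'$. The $\theta_{ki}$ are independent, with variances $s_{ki}^2=v_{ki}(\xi_i^{-\sigma}-1)$. The variables $\theta_{ki}/s_{ki}$ have a common smooth, symmetric, compactly supported density with Fisher information at most $1+\eta$. Since $\sigma>1/2$, we have $\|f_\theta-c\|_\infty\le C(nh^4)^{-1/2}\to0$. Thus $f_\theta\ge0$, $\int f_\theta=c$, and $F_\theta\ge(1-3\eta)c$ on $[0,2\eta]$.

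As $\|\Theta_{ki}\|=h/\xi_i$, the Fisher information for $\theta_{ki}$ is

$$n\int\frac{2u\,\Theta_{ki}^2}{F_\theta}\,du\le\frac{(1+\eta)^2}{(1-3\eta)v_{ki}} .$$

The van Trees inequality [18] bounds the Bayes risk for a scalar parameter from below by the reciprocal of the sum of the mean model information and the prior information. Apply it to each coordinate, after projecting the estimator onto the affine span of the $f_\theta$. By (9), the Bayes risk is at least

$$(1-O(\eta))\sum v_{ki}(1-\xi_i^\sigma).$$

For continuous $q$, letting $n\to\infty$ and then $L\to\infty$,

$$\psi_n^{-1}\sum v_{ki}\,q(\xi_i)\to\frac{c\gamma_\sigma}{2\pi s^3}\int_0^1\xi^2q(\xi)\,d\xi . \tag{10}$$

Taking $q=1-\xi^\sigma$ shows that the Bayes risk is at least $(1-O(\eta))\mathsf R\psi_n$ for large $L$ and $n$.

It remains to show that the prior concentrates on $\mathcal F$. Put $Y=|\sum\theta_{ki}\Theta_{ki}'|_\sigma^2$. By (9), and by (10) with $q=\xi^\sigma(1-\xi^\sigma)$, we have $\mathbf EY\le M^2(1+2\eta)/(1+3\eta)$ for large $L$ and $n$. The matrix of the quadratic form $Y$ has norm at most $Ch^{-2\sigma}$, by disjointness of supports and interpolation between $L^2$ and $H^m$. Therefore

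$$\operatorname{Var}Y\le Ch^{-4\sigma}\max s_{ki}^2\sum s_{ki}^2\le C/\log n ,$$

and $f_\theta\in\mathcal F$ with prior probability $1-o(1)$.

All $f_\theta$ lie in a ball of radius $C\psi_n^{1/2}$ about $c$, onto which any estimator may be projected. The exceptional $\theta$ then contribute $o(\psi_n)$ to the Bayes risk. Let $\eta\to0$. □

### 3.2. The upper bound

Let $\mathcal K$ be the set of real $K\in C_c^1(\mathbb R)$ with $\int K=1$ and $\int x^iK=0$ for $1\le i<m$. Put

$$\mathcal R(K)=M^2\sup_{\xi\ne0}\frac{|1-K^\wedge(\xi)|^2}{|\xi|^{2\sigma}}+\frac{c\gamma_\sigma}2\|K'\|^2 .$$

This functional is continuous on $\mathcal K$ in the norm $\|K'\|+\int(1+|x|^m)|K|$. Fix a sequence $K_1,K_2,\dots$ dense in $\mathcal K$ for that norm. It depends only on $m$. We claim that

$$\inf_i\mathcal R(K_i)\le\min_{s>0}\Big(M^2s^{2\sigma}+\frac{2\sigma}3\kappa c\gamma_\sigma s^{-3}\Big)=\mathsf R. \tag{11}$$

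The expression in parentheses is the value of $\mathcal R$ at Pinsker's filter $K^\wedge=(1-|s\xi|^\sigma)_+$. Approximate this filter from above by smooth, even, compactly supported functions that are at most 1 and equal 1 near zero. Their inverse transforms are Schwartz functions with the required moments. Truncating them and correcting finitely many moments proves (11).

For $K\in\mathcal K$ supported in $[-a,a]$, let $l=\lceil\log_2(1/h)\rceil+a$ and

$$\hat f_{K,h}(x)=\begin{cases}\displaystyle-\frac1{2n'h^2}\int K'\Big(\frac{x-u}h\Big)\frac{dN'(u)}u,&2ah\le x\le1-2ah,\\[2mm] \hat f_l(x),&\text{otherwise.}\end{cases}$$

The next proposition, together with (11), completes the proof of Theorem 1. It also shows that the loss concentrates, which we need in Section 4.

**Proposition 2.** *Under the assumptions of Theorem 1, let $K\in\mathcal K$ be fixed, $h/h_n\to1$ and $n'/n\to1$. Then*

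$$\sup_{f\in\mathcal F}\mathbf E_f\big(\|\hat f_{K,h}-f\|_\varepsilon^2-\mathcal R(K)\psi_n\big)_+=o(\psi_n).$$

**Proof.** The two boundary layers meet at most $Ca2^a$ cells of level $l$. By (5) and (6), the risk there is at most $C(2^{-2a\sigma}+a2^{4a}/\log n)\psi_n=o(\psi_n)$.

On $U=[\max\{\varepsilon_n,2ah\},1-2ah]$ write $\hat f_{K,h}-f=B+\zeta$, with $B$ deterministic and $\zeta$ centred. Integration by parts shows that the mean of the estimator is $h^{-1}K(\cdot/h)*f$. Plancherel's identity for an extension of $f$, and the bound $F\le c$, give

$$\|B\|_U^2\le M^2h^{2\sigma}\sup_\xi\frac{|1-K^\wedge(\xi)|^2}{|\xi|^{2\sigma}},\qquad \mathbf E\zeta(x)^2\le(1+o(1))\frac{c\|K'\|^2}{2nh^3x}.$$

Hence $\mathbf E\|B+\zeta\|_U^2\le(\mathcal R(K)+o(1))\psi_n$.

Let $U_k=U\cap[kh,(k+1)h)$. For $x\in U_k$, the Poisson integral $\zeta(x)$ has variance at most $C/(nh^4k)$ and integrand bounded by $C/(nh^3k)$. Since $nh^2\ge1$, the formula for the fourth cumulant gives $\mathbf E\zeta(x)^4\le C(nh^4k)^{-2}$. The losses on $U_k$ and $U_{k'}$ are independent when $|k-k'|>C$. Consequently

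$$\operatorname{Var}\|B+\zeta\|_U^2\le C\sum_k\Big(\frac{\|B\|_{U_k}^2}{nh^3k}+\frac1{(nh^3k)^2}\Big)\le\frac{C\psi_n^2}{\log n},$$

which proves the proposition. □

## 4. The adaptive estimator

Let $\mathcal T$ be the space of real $\Theta\in H^{\sigma+1}(\mathbb R)$ with $\int_0^\infty u\Theta^2<\infty$. Cutting off and mollifying shows that $C_c^\infty(\mathbb R)$ is dense in it. For $B\ge0$ and $t\in[0,\infty]$ define

$$\Omega(M,B,t)=\sup\Big\{\int_t^\infty\Theta'^2:\ \Theta\in\mathcal T,\ |\Theta'|_\sigma\le M,\ \int_0^\infty u\Theta^2\le B\Big\}.$$

This is finite by (4), and it vanishes if $B=0$ or $t=\infty$. By scaling, $\Omega(M,B,0)=\Lambda_\sigma M^{2-2\alpha}B^\alpha$, where $\Lambda_\sigma$ is the best constant in

$$\int_0^\infty\Theta'^2\le\Lambda_\sigma\,|\Theta'|_\sigma^{2-2\alpha}\Big(\int_0^\infty u\Theta^2\Big)^\alpha,\qquad\Theta\in\mathcal T. \tag{12}$$

**Theorem 2.** *Fix $r_0>1/2$ and assume (2). For $\sigma\in(1/2,r_0]$ and $M,c>0$ such that $\varepsilon_n/h_n\to t\in[0,\infty]$, put*

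$$\beta=\frac{2r_0}{2r_0+3}-\frac{2\sigma}{2\sigma+3},\qquad\mathsf A=\max\{\mathsf R,\ \Omega(M,c\beta,t)\}.$$

*(i) Suppose that at the constant function $c$ an estimator satisfies*

$$\mathbf E_c\|\hat f-c\|_\varepsilon^2\le n^{-2r_0/(2r_0+3)+o(1)}. \tag{13}$$

*Then $\liminf\psi_n^{-1}\sup_{\mathcal F_\sigma(M,c)}\mathbf E_f\|\hat f-f\|_\varepsilon^2\ge\mathsf A$.*

*(ii) There is an estimator $\tilde f$, depending only on $n$, $\varepsilon_n$ and $r_0$, that satisfies (13) for every $c$ and, for all such $\sigma,M,c$,*

$$\lim\psi_n^{-1}\sup_{f\in\mathcal F_\sigma(M,c)}\mathbf E_f\|\tilde f-f\|_\varepsilon^2=\mathsf A .$$

Condition (13) holds for any estimator that is rate optimal on some $\mathcal F_{r_0}(M',c)$, even up to logarithms. When $t=\infty$ we have $\mathsf A=\mathsf R$, so adaptation is free. The next statement describes the opposite case.

**Corollary 1.** *Let $\varepsilon_n=0$, $1/2<\sigma\le r_0$, and $\Gamma_\sigma=3^\alpha\Lambda_\sigma/P_\sigma$. Then*

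$$\frac{\mathsf A}{\mathsf R}=\max\Big\{1,\ \Gamma_\sigma\Big(1-\frac{2\sigma+3}{2r_0+3}\Big)^{\alpha}\Big\},$$

*and $\Gamma_\sigma>1$. Hence one estimator can attain the minimax constants on both $\mathcal F_\sigma(M,c)$ and $\mathcal F_{r_0}(M,c)$ if and only if*

$$2r_0+3\le\frac{2\sigma+3}{1-\Gamma_\sigma^{-1/\alpha}} .$$

*Moreover, $\Gamma_1>12.8$. For $\sigma=1$ the last condition forces $r_0<1.005$, and $r_0=2$ gives $\mathsf A/\mathsf R>7.7$.*

We do not have a closed form for $\Lambda_\sigma$. The numbers above come from explicit lower bounds in Section 4.4.

### 4.1. The lower bound

**Proof of Theorem 2(i).** By Proposition 1 we need only prove the bound $\Omega(M,c\beta,t)$, with $\beta>0$ and $t<\infty$. Take $\Theta\in C_c^\infty(\mathbb R)$ with

$$|\Theta'|_\sigma<M,\qquad \beta_1:=c^{-1}\int_0^\infty u\Theta^2<\beta .$$

Changing its sign if necessary, assume $\Theta(0)\le0$. Put $f_0=c$ and $f_1=c-h_n^{\sigma-1/2}\Theta'(\cdot/h_n)$. Then $f_1\in\mathcal F$ for large $n$, and

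$$F_1-F_0=h_n^{\sigma+1/2}\Theta(\cdot/h_n),\qquad\|f_1-f_0\|_\varepsilon^2=\psi_n\Big(\int_t^\infty\Theta'^2+o(1)\Big).$$

The log-likelihood ratio is $\ell=\int\log(F_1/F_0)\,dN-n\int(F_1-F_0)\,d\nu$. Under $f_1$ it has mean

$$(1+o(1))\frac n{2c}\|F_1-F_0\|_\nu^2=(\beta_1+o(1))\log n$$

and variance $O(\log n)$.

Fix $\beta_2\in(\beta_1,\beta)$ and $\eta>0$, and let $A=\{\|\hat f-c\|_\varepsilon^2>\eta^2\psi_n\}$. By (13) and Markov's inequality, $\mathbf P_0(A)\le n^{-\beta+o(1)}$. Hence

$$\mathbf P_1(A)\le n^{\beta_2}\mathbf P_0(A)+\mathbf P_1(\ell>\beta_2\log n)\to0 .$$

The risk at $f_1$ is therefore at least $(1-o(1))(\|f_1-f_0\|_\varepsilon-\eta\psi_n^{1/2})_+^2$. Let $\eta\to0$ and take the supremum over $\Theta$. □

### 4.2. A localization lemma

The estimator will control $F$ only on a short interval and only modulo polynomials. The following lemma shows that this does not increase $\Omega$.

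**Lemma 3.** *Let $B>0$, $R_n\to\infty$ and $0\le t_n\to t\in[0,\infty]$. Suppose that $\Theta_n'=\varphi_n+p_n$ on $\mathbb R$, where $\varphi_n\in H^\sigma(\mathbb R)$, $|\varphi_n|_\sigma\le M$, and $p_n$ is a polynomial of degree less than $m$. If $\int_0^{R_n}u\Theta_n^2\le B+o(1)$, then*

$$\limsup\|\Theta_n'\|^2_{[t_n,R_n]}\le\Omega(M,B,t).$$

**Proof.** For fixed $L\ge1$, apply (4) with $s=L^{-1/(2\sigma+2)}$. For large $n$ this gives

$$\|\Theta_n'\|_{[L,R_n]}^2\le CL^{-\sigma/(\sigma+1)}. \tag{14}$$

This settles the case $t=\infty$. Let $t<\infty$, and pass to a subsequence that realizes the upper limit.

Splitting $\varphi_n$ at frequency 1 writes $\Theta_n$ as a sequence bounded in $H^{\sigma+1}_{\rm loc}(\mathbb R)$ plus polynomials of degree at most $m$. The polynomials are bounded because $\int_0^1u\Theta_n^2$ is bounded. Along a further subsequence, $\Theta_n\to\Theta$ in $H^1_{\rm loc}(\mathbb R)$, and $|\xi|^\sigma\varphi_n^\wedge$ converges weakly in $L^2$ to some $z$. We have

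$$\|z\|^2\le2\pi M^2,\qquad\int_0^\infty u\Theta^2\le B .$$

By (14), it suffices to show that $\|\Theta'\|^2_{[t,L]}\le\Omega(M,B,t)$ for every $L$.

Choose $k\in C_c^\infty(-2,-1)$ with integral 1 and vanishing moments of orders $1,\dots,m$. Put $k_R=k(\cdot/R)/R$ and $H_R\Theta=\Theta-k_R*\Theta$. The operator $H_R$ annihilates polynomials of degree at most $m$, so

$$(H_R\Theta_n)^\wedge=\frac{1-k^\wedge(R\xi)}{i\xi|\xi|^\sigma}\cdot|\xi|^\sigma\varphi_n^\wedge .$$

The fraction is bounded by $C_R(1+|\xi|)^{-\sigma-1}$. Passing to the limit in $n$, we find that $H_R\Theta\in H^{\sigma+1}(\mathbb R)$ and

$$|(H_R\Theta)'|_\sigma^2=\frac1{2\pi}\int|1-k^\wedge(R\xi)|^2|z|^2\,d\xi\ \longrightarrow\ \frac{\|z\|^2}{2\pi}\le M^2\qquad(R\to\infty).$$

The value $k_R*\Theta(x)$ involves $\Theta$ only on $[x+R,x+2R]$. Minkowski's inequality therefore gives, as $R\to\infty$,

$$\int_0^\infty u(k_R*\Theta)^2\le C\int_R^\infty u\Theta^2\to0,\qquad\|(k_R*\Theta)'\|_{[0,\infty)}\le CR^{-1}\|\Theta\|_{[R,\infty)}\to0 .$$

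For any $\eta\in(0,1)$ and large $R$, the function $(1-\eta)H_R\Theta$ is thus admissible in the definition of $\Omega$. Let $R\to\infty$ and then $\eta\to0$. □

### 4.3. The upper bound

Fix an integer $m\ge r_0$. Split $N$ by independent thinning into $N^{(1)},N^{(2)},N^{(3)}$, with proportions $(1-1/a)/2$, $(1-1/a)/2$ and $1/a$. A superscript indicates the subsample used. Estimators without a superscript use $N'=N^{(1)}+N^{(2)}$, so that $n'=n(1-1/a)$. The randomization can be removed at the end by averaging, which does not increase the risk.

Put

$$\lambda^2=\frac{\log n}n,\qquad j_0=\Big\lfloor\frac{\log_2\lambda^{-2}}{2r_0+3}\Big\rfloor,\qquad j_1=\Big\lfloor\frac{\log_2n}4\Big\rfloor,\qquad \hat c=\frac{\log^2n}{n'}N'\big([0,1/\log n]\big).$$

For $j_0\le j\le j_1$ let $J_j=[0,2^{2a-j})$ and define

$$T_j=\|(\hat F_{j+2a}-\hat F_{j-2a})1_{J_j}\|_\nu,\qquad W_j=\int_{2^{a-j}}^1\big(\hat f_j^{(1)}-\hat f_{j-1}^{(1)}\big)\big(\hat f_j^{(2)}-\hat f_{j-1}^{(2)}\big)\,dx .$$

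The first statistic looks for roughness near the origin, and the second looks for it elsewhere. Call a level $j\in(j_0,j_1]$ *active* if

$$T_j^2>\tau_j^2:=\frac{6\hat c\,(j-j_0)\log2}n+\frac{\lambda^2}{\sqrt a}\qquad\text{or}\qquad W_j>\frac{2^{3j}\lambda^2}a .$$

Let $\hat\jmath$ be the highest active level, or $j_0$ if there is none. Put $\rho^2=2^{3(\hat\jmath+4a)}\lambda^2$.

Form a list $\mathcal L$ consisting of $\hat f_{\hat\jmath}$ and of those $\hat f_{K_i,h}$ for which

$$i\le a,\quad\operatorname{supp}K_i\subset[-a,a],\quad a\log_2h\in\mathbb Z,\quad|\log_2h+\hat\jmath|\le4a,\quad\|\hat f_{K_i,h}-\hat f_{\hat\jmath}\|_\varepsilon\le\rho .$$

It has at most $10a^3$ members. Let $\bar f$ be the member closest to $\hat f^{(3)}_{\hat\jmath+6a}$ in the norm $\|\cdot\|_\varepsilon$. Finally, let $\tilde f$ be the projection of $\bar f$ onto the ball $\{\|\cdot\|_\varepsilon\le\log n\}$. For large $n$ this ball contains $\mathcal F$, so the projection does not increase the loss.

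**Proof of Theorem 2(ii).** Let $j^*=\lfloor\log_2(1/h_n)\rfloor$. Then $j_0\le j^*\le j_1-9a$ and

$$2^{3j^*}\lambda^2\asymp2^{-2\sigma j^*}\asymp\psi_n .$$

Put

$$\Xi_j=\|Z_{j+2a}1_{J_j}\|_\nu,\qquad\Delta_j=\|(\Pi_{j+2a}F-\Pi_{j-2a}F)1_{J_j}\|_\nu,\qquad d_j=(f_j-f_{j-1})1_{[2^{a-j},1]}.$$

Since $J_j$ is a cell of level $j-2a$, we have $|T_j-\Delta_j|\le\Xi_j$.

*Step 1. A good event.* There is an event $\mathcal E$, determined by $N^{(1)}$ and $N^{(2)}$, with probability at least $1-1/n$, on which for all $j_0\le j\le j_1$

$$|\hat c-F(0)|\le1/a,\qquad\Xi_j\le C\lambda,\qquad\|\hat f_j-f_j\|^2\le C2^{3j}\lambda^2, \tag{15}$$

$$\big|W_j-\|d_j\|^2\big|\le\tfrac12\|d_j\|^2+C2^{3j-a/2}\lambda^2. \tag{16}$$

The first bound follows from Bernstein's inequality and $|F(u)-F(0)|\le C\sqrt u$. The second is (8) in dimension $(m+1)2^{4a}$. For the third, apply (8) to each group of cells $2^i\le k<2^{i+1}$ and use (3):

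$$\|\hat f_j-f_j\|^2\le C2^{3j}\sum_{i=0}^j2^{-i}\,\frac{2^i+\log n}n\le C2^{3j}\lambda^2 .$$

For (16), let $\zeta_i=D(Z_j^{(i)}-\Pi_{j-1}Z_j^{(i)})1_{[2^{a-j},1]}$, so that $W_j=\langle d_j+\zeta_1,d_j+\zeta_2\rangle$. By (3), and by (8) with $d=1$, for each fixed $v$ we have, with probability at least $1-n^{-2}$,

$$|\langle v,\zeta_i\rangle|^2\le C2^{3j}\lambda^2\sum_{k>2^a}k^{-1}\|v\|^2_{I_{jk}}. \tag{17}$$

With $v=d_j$ this gives $|\langle d_j,\zeta_i\rangle|\le\frac14\|d_j\|^2+C2^{3j-a}\lambda^2$. Next, (8) on the cells of level $j-1$ gives $\|\zeta_1\|_{I_{jk}}^2\le C2^{3j}\lambda^2/k$ for all $k$. Applying (17) conditionally on $N^{(1)}$, with $v=\zeta_1$ and $i=2$, yields $|\langle\zeta_1,\zeta_2\rangle|\le C2^{3j-a/2}\lambda^2$.

Altogether we have excluded $O(n^{1/4})$ events, each of probability at most $n^{-2}$. The complement of $\mathcal E$ contributes $O(n^{-1}\log^2n)=o(\psi_n)$ to the risk of $\tilde f$.

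*Step 2. Inactive levels.* On $\mathcal E$, every level $l$ with $\hat\jmath<l\le j_1$ satisfies

$$\|d_l\|^2\le C2^{3l}\lambda^2/a,\qquad\|f_l-f_{l-1}\|^2\le C2^{3l}\lambda^2. \tag{18}$$

The first bound follows from (16). For the second, orthogonality gives

$$\|(\Pi_lF-\Pi_{l-1}F)1_{J_l}\|_\nu\le\Delta_l\le\tau_l+\Xi_l\le C\lambda .$$

Use (3) on $J_l$, and the first bound outside $J_l$. Combining (5), (15) and (18), we obtain on $\mathcal E$

$$\|\hat f_{\hat\jmath}-f\|^2\le C2^{3\max(\hat\jmath,j^*)}\lambda^2,\qquad\|\bar f-f\|_\varepsilon^2\le C2^{12a+3\max(\hat\jmath,j^*)}\lambda^2. \tag{19}$$

*Step 3. False alarms.* Apply (7) with $\delta=1/a$, and note that $(m+1)2^{4a}\log(3a)\le\sqrt{\log n}$. For $0<x\le n^{-1/3}$ we get

$$\mathbf P(\Xi_j>x)\le\exp\Big(\sqrt{\log n}-\frac{nx^2}{2F(0)+C/a}\Big). \tag{20}$$

Let $j>j^*+3a$. By (5), $\|d_j\|^2\le C2^{3j-3a}\lambda^2$, so on $\mathcal E$ the statistic $W_j$ stays below its threshold. Again by (5),

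$$\Delta_j^2\le C2^{-(j-2a)(2\sigma+3)}\le C2^{-4a}\lambda^2 .$$

Put $x_j^2=6F(0)(j-j_0)(\log2)/n+\lambda^2/(2\sqrt a)$. On $\mathcal E$ we have $\tau_j^2-x_j^2\ge\lambda^2/(3\sqrt a)$ and $\tau_j\le C\lambda$. Hence $\tau_j-\Delta_j\ge x_j$, and level $j$ can be active only if $\Xi_j>x_j$. For large $n$,

$$nx_j^2\ge\big(2F(0)+C/a\big)\big(3(j-j_0)\log2+2a^{-1}\log n\big).$$

By (20), therefore,

$$\mathbf P(\mathcal E,\ \hat\jmath=j)\le2^{-3(j-j_0)}n^{-1/a}.$$

By (19), all these levels together contribute at most $C2^{12a+3j_0}\lambda^2n^{-1/a}\log n=o(\psi_n)$ to the risk.

Inequality (20) also gives $\mathbf P(\Xi_{j^*}>\lambda/a)=o(1/\log n)$. On $\mathcal E\cap\{\hat\jmath\le j^*+3a\}$ the loss is at most $C2^{21a}\psi_n$, so this event is negligible too. It remains to consider

$$\mathcal E_1=\mathcal E\cap\{\hat\jmath\le j^*+3a\}\cap\{\Xi_{j^*}\le\lambda/a\}.$$

*Step 4. Undetected roughness.* Write $\Omega=\Omega(M,c\beta,t)$. We claim that

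$$\|\hat f_{\hat\jmath}-f\|_\varepsilon^2\le(\Omega+o(1))\psi_n\qquad\text{on }\mathcal E_1\cap\{\hat\jmath<j^*-3a\}. \tag{21}$$

This event is empty if $\sigma=r_0$, so assume $\beta>0$. Put $j'=j^*-2a$ and $J=J_{j^*}$. By (15) and (18), $\|\hat f_{\hat\jmath}-f_{j'}\|^2=o(\psi_n)$. It therefore suffices to bound $f-f_{j'}$.

Outside $J$, we have $f_l-f_{l-1}=d_l$ for $l>j^*-a$. By (5) and (18),

$$\|f-f_{j'}\|_{[0,1]\setminus J}\le o(\psi_n^{1/2})+C\psi_n^{1/2}\sum_{i\in\mathbb Z}\min\{2^{3i/2}a^{-1/2},2^{-i\sigma}\}=o(\psi_n^{1/2}).$$

On $J$, the function $\Pi_{j'}F$ is a single polynomial. Let $G=F-\Pi_{j'}F$. Level $j^*$ is inactive, and $3(j^*-j_0)\log2=(\beta+o(1))\log n$. Moreover, (5) gives $\|(F-\Pi_{j^*+2a}F)1_J\|_\nu^2\le C2^{-4a}\lambda^2$. Thus

$$\|G1_J\|_\nu\le\tau_{j^*}+\Xi_{j^*}+C2^{-2a}\lambda\le\big(\sqrt{2c\beta}+o(1)\big)\lambda .$$

Set $\Theta_n(x)=h_n^{-\sigma-1/2}G(h_nx)$, and continue it to $\mathbb R$ using an extension of $f$ with seminorm at most $M$. Since $h_n^{2\sigma+3}=\lambda^2$, Lemma 3 applies with

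$$B=c\beta,\qquad R_n=2^{2a-j^*}/h_n,\qquad t_n=\varepsilon_n/h_n .$$

It gives $\|f-f_{j'}\|^2_{J\cap[\varepsilon_n,1]}\le(\Omega+o(1))\psi_n$. The bound is uniform, because the lemma applies to any sequence of functions $f$ for which the event in (21) is nonempty. This proves (21).

*Step 5. Selection from the list.* Fix $\eta>0$. By (11), choose $K=K_i$ with $\mathcal R(K)\le\mathsf R+\eta$. Let $h$ be the point of the grid $\{h: a\log_2h\in\mathbb Z\}$ closest to $h_n$, so that $h/h_n\to1$. We show that on $\mathcal E_1$

$$\|\bar f-f\|_\varepsilon\le\max\big\{(\Omega\psi_n)^{1/2},\ \|\hat f_{K,h}-f\|_\varepsilon\big\}+Y,\qquad\mathbf E\,Y^21_{\mathcal E_1}=o(\psi_n). \tag{22}$$

If $\hat\jmath<j^*-5a$, then $\rho^2=o(\psi_n)$, and (22) follows from (21).

Suppose that $j^*-5a\le\hat\jmath\le j^*+3a$. Let $X$ be the maximum of $|\langle\hat f^{(3)}_{\hat\jmath+6a}-f,v\rangle|$ over the normalized differences $v$ of members of $\mathcal L$, regarded as elements of $L^2[\varepsilon_n,1]$. For $\phi\in\mathcal L$, the definition of $\bar f$ gives

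$$\|\bar f-f\|_\varepsilon^2-\|\phi-f\|_\varepsilon^2\le2X\|\bar f-\phi\|_\varepsilon .$$

Hence $\|\bar f-f\|_\varepsilon\le\|\phi-f\|_\varepsilon+2X$. The list is independent of $N^{(3)}$, so by (5) and (6)

$$\mathbf E\big(X^2\mid N^{(1)},N^{(2)}\big)\le C2^{-2\sigma(j^*+a)}+Ca^7\,2^{3(j^*+9a)}/n=o(\psi_n).$$

If $\hat\jmath<j^*-3a$, take $\phi=\hat f_{\hat\jmath}$ and use (21).

Otherwise $|\hat\jmath-j^*|\le3a$, and (19) gives $\|\hat f_{\hat\jmath}-f\|\le\rho/2$. The estimator $\hat f_{K,h}$ meets all the conditions for membership in $\mathcal L$ except possibly the last. If it meets that one, take $\phi=\hat f_{K,h}$. If not, its error exceeds $\rho/2$, and $\phi=\hat f_{\hat\jmath}$ has a smaller error. This proves (22).

Proposition 2 and (22) bound the risk by $(\max\{\Omega,\mathsf R+\eta\}+o(1))\psi_n$. Since $\eta$ is arbitrary, the upper limit in (ii) is at most $\mathsf A$. When $\sigma=r_0$, Step 4 is void and the limit $t$ is not used, so the same bound yields (13). Part (i) then gives the matching lower limit. □

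### 4.4. The size of the price

**Proof of Corollary 1.** For $\varepsilon_n=0$ we have $t=0$ and $\gamma_\sigma=1/(2\sigma+3)$. The formula for $\mathsf A/\mathsf R$ follows from

$$(2\sigma+3)\beta=3\Big(1-\frac{2\sigma+3}{2r_0+3}\Big).$$

To bound $\Gamma_\sigma$, insert $\Theta(u)=4\sin^2(u/2)/u^2$ into (12). Its Fourier transform is $2\pi(1-|\xi|)_+$, and

$$\int_0^\infty\Theta'^2=\frac\pi{15},\qquad|\Theta'|_\sigma^2=\frac{8\pi}{(2\sigma+3)(2\sigma+4)(2\sigma+5)}\le\frac\pi{15},\qquad\int_0^\infty u\Theta^2=4\log2 .$$

Thus $\Lambda_\sigma^{1/\alpha}\ge\pi/(60\log2)$. On the other hand,

$$P_\sigma^{1/\alpha}=(1+2\sigma/3)^{1+3/(2\sigma)}\kappa<\frac e{6\pi}.$$

Therefore

$$\Gamma_\sigma^{1/\alpha}>\frac{3\pi^2}{10\,e\log2}>1.5 .$$

The criterion for simultaneous attainment now follows from the two parts of Theorem 2.

For $\sigma=1$ we use the extremal function of the Hardy–Littlewood inequality on the half-line [19, Section 7.8],

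$$\Theta(u)=\frac2{\sqrt3}\,e^{-u/2}\cos\Big(\frac{\sqrt3}2u+\frac\pi6\Big),\qquad u\ge0 .$$

It satisfies $\int_0^\infty\Theta'^2=1$ and $\int_0^\infty\Theta''^2=\int_0^\infty u\Theta^2=1/2$. Continue it linearly to the left and cut it off at distance $R$. This adds $O(1/R)$ to $|\Theta'|_1^2$, so $\Lambda_1\ge2$. Since $P_1=\frac53(40\pi)^{-2/5}$,

$$\Gamma_1\ge\tfrac65(120\pi)^{2/5}>12.8 .$$

The remaining numerical statements follow from $12.8^{5/2}>580$ and $12.8\,(2/7)^{2/5}>7.7$. □
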